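\documentclass[10pt]{article}
\usepackage[papersize={19cm,25cm},body={15cm,21cm},centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{Deep Tensor Networks as Classifiers:\\ The Limit of Depth Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

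\begin{abstract}
To reproduce the scores of a generic hierarchical tensor network on $N$ input patches, a shallow network needs width $2^{\Omega(N)}$. This fact is often offered as a reason why deep networks classify better. We prove that the exponential separation does not carry over to classification accuracy. For every hierarchical network of bounded width and every data distribution, a shallow network of width $\exp(N^{1-c/(\log\log N)^2})$ returns the same label at all inputs where the deep network is numerically stable, apart from a set of negligible probability. The hidden states are real and the weights are arbitrary. For random weights, shared or not, stability holds with high probability, so the result applies to the very networks whose scores need exponential width. In comparison, a Tucker network with a random core remains exponentially hard at $51\%$ agreement.
\end{abstract}

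\section{Introduction}

Deep networks are judged in practice by how often they output the right label. Their theory of expressive power mostly asks another question, namely how large a shallow network must be to compute the same real-valued function. For shallow networks made of ordinary neurons, separations are also known at constant error \cite{eldan,telgarsky}.

For convolutional and recurrent architectures, the sharpest comparisons come from tensor decompositions. Cohen, Sharir and Shashua \cite{css} identified a shallow network with a CP decomposition and a deep network with a hierarchical Tucker (HT) decomposition. They proved that for almost all weights, a shallow network needs width $\min\{r_0,M\}^{N/2}$ to reproduce the deep scores. Here $r_0$ is the width of the first hidden layer and $M$ is the number of features of a patch. Cohen and Shashua \cite{cs} studied rectifier activations. Khrulkov, Novikov and Oseledets \cite{kno} proved the corresponding bound for tensor train (TT) networks, and Buczy\'nska \cite{buczynska} treated all binary trees. Liu, Pan and Ng \cite{lpn} introduced the Tucker network and proved the bound $J^{\lfloor N/2\rfloor}$, where $J$ is the Tucker rank. They then compared the Tucker, HT and shallow networks by classification accuracy. Their paper thus raises a question: does an exponential gap in rank force an exponential gap in the width needed for equal accuracy?

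We show that it does not, and that for HT networks this failure is the rule. A numerically stable HT network of bounded width is matched in accuracy, on any data distribution, by a shallow network of width $2^{o(N)}$ (Theorem~\ref{main}). The theorem holds for general real-valued gates on a tree. Random HT networks are stable (Theorem~\ref{random}). The Tucker network behaves differently: its exponential advantage survives classification error (Theorem~\ref{tucker}). For Gaussian TT networks of rank $r$, the shallow width is only exponential in $\sqrt{rN}$, up to logarithmic factors (Theorem~\ref{tt}).

The closest earlier results concern matrix rigidity. Alman and Williams \cite{aw17} showed that changing a small fraction of the entries of the Walsh--Hadamard matrix of order $2^n$ lowers its rank to $2^{o(n)}$. Alman \cite{alman} and Kivva \cite{kivva} proved non-rigidity of Kronecker products of small matrices. In the present language, these are networks whose upper layers only multiply scalars. Our networks pass real vectors through every layer, and no such product form is available. We borrow two ideas from complexity theory. One is the computation of a sum by sampling and interpolation \cite{aw15}. The other, in the spirit of Smolensky \cite{smolensky} and van Dam \cite{vandam}, is that a small error allows one to ignore a constant fraction of a list of symbols from a fixed alphabet. The main new step makes this saving available for real numbers.

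Section 2 recalls the decompositions and their networks. Section 3 states the main results and makes the comparison with the Tucker network. Section 4 works out two examples, and Section 5 concludes. The proofs are in the appendix.

\section{Tensor Decomposition}

We write $[k]=\{1,\dots,k\}$, $\circ$ for the tensor product and $\odot$ for the entrywise product. The symbol $\|\cdot\|$ denotes the maximum norm and the norms it induces on linear and bilinear maps, and $\|\cdot\|_2$ is the Euclidean norm. Let $\mathcal{A}^1,\dots,\mathcal{A}^Y$ be real tensors of order $N$ and dimension $M$ in each mode.

\textbf{CP decomposition:} $\mathcal{A}^y=\sum_{z=1}^Z\lambda^y_z\,\ba^{z,1}\circ\cdots\circ\ba^{z,N}$, with $\ba^{z,i}\in\R^M$.

\textbf{Tucker decomposition:} $\mathcal{A}^y=\sum_{j_1,\dots,j_N\in[J]}\mathcal{G}^y_{j_1,\dots,j_N}\,\bu^{(1)}_{j_1}\circ\cdots\circ\bu^{(N)}_{j_N}$. The tensor $\mathcal{G}^y$ is the core, and the $\bu^{(i)}_j$ are the columns of $\mathbf{U}^{(i)}\in\R^{M\times J}$.

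\textbf{HT decomposition:} Let $N=2^L$. Consider the complete binary tree with leaves $1,\dots,N$ at height $0$. The children of a node $v$ are $v0$ and $v1$, and the nodes of one height form a layer. Every node carries a matrix $\bA_v$. At a leaf, $\phi^{v,\alpha}$ is row $\alpha$ of $\bA_v$. At the other nodes,
\[
\phi^{v,\alpha}=\sum_{\beta}(\bA_v)_{\alpha\beta}\,\phi^{v0,\beta}\circ\phi^{v1,\beta},
\qquad\text{and}\qquad \mathcal{A}^y=\phi^{\mathrm{root},y}.
\]

\subsection{Convolutional Networks}

An input is a list of patches $X=(\bx_1,\dots,\bx_N)$ with $\bx_i\in\R^s$. Given a representation layer $f=(f_1,\dots,f_M):\R^s\to\R^M$, the score of class $y$ is
\[
F_y(X)=\langle\mathcal{A}^y,\ f(\bx_1)\circ\cdots\circ f(\bx_N)\rangle .
\]
The \emph{label} is the class of largest score. When two networks are compared, a tie counts as a disagreement. All maps are assumed to be Borel.

The CP decomposition gives the \emph{shallow network} of width $Z$,
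\begin{equation}\label{shallow}
F_y(X)=\sum_{z=1}^Z\lambda_z^y\prod_{i=1}^N\langle\ba^{z,i},f(\bx_i)\rangle .
\end{equation}
The Tucker decomposition gives the \emph{Tucker network} $F_y=\langle\mathcal{G}^y,\bv^{(1)}\circ\cdots\circ\bv^{(N)}\rangle$, where $\bv^{(i)}=\mathbf{U}^{(i)\top}f(\bx_i)$. The HT decomposition gives the \emph{HT network}
\begin{equation}\label{ht}
\bh_i=\bA_if(\bx_i),\qquad \bh_v=\bA_v(\bh_{v0}\odot\bh_{v1}),\qquad (F_1,\dots,F_Y)=\bh_{\mathrm{root}} .
\end{equation}
As in the experiments of \cite{lpn}, each network has its own representation layer.

\section{HT Network as a Classifier}

We work with a class larger than (\ref{ht}). A \emph{tree network} of width $r$ has a map $\varphi_i:\R^s\to[-1,1]^r$ at each leaf and a gate $g_v:\R^{2r}\to[-1,1]^r$ at each other node of the complete binary tree. Its states are
\[
\bs_i=\varphi_i(\bx_i),\qquad \bs_v=g_v(\bs_{v0},\bs_{v1}).
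\]
Its scores are the first $Y\le r$ coordinates of $\bs_{\mathrm{root}}$. An HT network with at most $r$ channels per node becomes a tree network with the same labels if we put $\bs_v=\bh_v/\|\bh_v\|_2$. Here vectors are padded with zeros, and the zero vector is normalized to itself.

The \emph{condition number} $\Lambda(g,\bz)$ is the least $\Lambda\ge1$ such that, on the open ball of radius $1/\Lambda$ about $\bz$, the map $g$ is $C^2$ with $\|g'\|\le\Lambda$ and $\|g''\|\le\Lambda^2$. It is $\infty$ if there is no such number. Inclusion of balls gives
\begin{equation}\label{lip}
\bigl|1/\Lambda(g,\bz)-1/\Lambda(g,\bz')\bigr|\le\|\bz-\bz'\| .
\end{equation}
Let $\Lambda_v(X)$ be the condition number of $g_v$ at $(\bs_{v0},\bs_{v1})$. We call the input $X$ \emph{$K$-stable} if
\begin{itemize}
\item[(i)] the product of the $\Lambda_v(X)$ along each path from a leaf to the root is at most $N^K$, and
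\item[(ii)] the largest score of the tree network exceeds the others by at least $N^{-K}$.
\end{itemize}
Condition (i) says that each path loses on average at most $K$ bits of precision per layer. Together with (ii), it ensures that arithmetic with $O(\log N)$ bits finds the right label. Individual gates may be badly conditioned, and which ones are may depend on $X$.

Our main result bounds the shallow width needed on stable inputs.

\begin{theorem}\label{main}
For all $r,K\ge1$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\theta=c/(\log\log N)^2$. For every tree network of width $r$ on $N$ patches and every distribution $\cD$ of inputs, there is a shallow network with $N^{O(rK)}$ representation functions and width
\[
Z\le\exp(N^{1-\theta})
\]
such that
\[
\Pr_{X\sim\cD}\bigl[X\text{ is $K$-stable and the two labels differ}\bigr]\le\exp(-N^{\theta}).
\]
\end{theorem}

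Note that $N^\theta$ grows faster than every power of $\log N$. The patches need not be independent, and the network may have been trained on $\cD$. For gates such as $\tanh(\bA\bz+\bb)$ with bounded $\bA$, condition (i) holds at every input with a constant $K$. For HT networks with random weights, the stability hypothesis can be dropped.

\begin{theorem}\label{random}
For all $r,\rho\ge1$ there are $c>0$ and $N_0$ with the following property. Consider an HT network on $N\ge N_0$ patches whose matrices have at most $r$ rows and $r$ columns. Suppose that different layers are independent, and that the entries of each matrix are independent, with densities and first absolute moments at most $\rho$. Matrices in one layer may be shared. Let $\cD$ be any fixed distribution under which the vectors $f(\bx_i)$ are nonzero.

With probability at least $1-1/N$ over the weights, some shallow network of width at most $\exp(N^{1-c/(\log\log N)^2})$ gives the same label as the HT network with probability at least $1-2/N$ under $\cD$.
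\end{theorem}

With independent or with shared matrices, the scores of these same networks almost surely have CP rank at least $\min\{r_0,M\}^{N/2}$ \cite[Theorem 1]{css}. There is no conflict. Outside an exceptional set our shallow scores are exactly $0$ and $1$, and on that set they may be very large.

The representation functions in the proof are indicators. If patches take finitely many values, the one-hot representation serves equally well. So does any family whose linear span approximates indicators in probability, at the price of more representation functions and an arbitrarily small extra error. The width $Z$ is unchanged in both cases.

The proof writes the label, on most inputs, as a sum of terms that each depend on few patches. Suppose that $n$ hidden states take only $q$ values each. Their histogram is cheap to compute, and given the histogram, one can verify a guess of all $n$ states without reading the $n/q$ or more that are guessed to have the most common value. Real states, however, need about $\log N$ bits. Then $q$ is a power of $N$, and the saving is useless.

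To overcome this, we read most states to a \emph{constant} number of bits. A linearization of the next few layers expresses the resulting error as a sum, which is again cheap to compute. As in Newton's method, each such correction multiplies the number of correct digits by a fixed factor. Full precision is restored after $O((\log\log N)^2)$ layers, so a constant fraction is saved at every such interval.

\subsection{Connection with Tucker Network}

The rank bounds of \cite{css} and \cite{lpn} have the same form for HT and Tucker networks. Classification error tells the two apart. The next statement follows from a standard counting argument.

\begin{theorem}\label{tucker}
There is an absolute constant $\beta>0$ such that the following holds for $N,J\ge2$. Consider a Tucker network with two classes whose core entries are independent with a common density. Suppose that for each $i$ there are $J$ patches on which $\bv^{(i)}$ runs through the standard basis of $\R^J$, and let $\cD$ be uniform on the resulting $J^N$ inputs. With probability at least $1-e^{-J^N/10000}$, every shallow network that gives the same label with probability at least $0.51$ under $\cD$ has width
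\[
Z>\beta J^{N-1}/(N\ln N).
\]
\end{theorem}

Thus the advantage of the Tucker network is robust, and it comes from the size of the core. If the core is decomposed further by a stable HT network of bounded width, Theorem~\ref{main} applies and the exponential advantage is lost.

\section{Examples}

Our results are asymptotic, so we give two worked examples in place of experiments. The first shows that some error must be allowed. The second shows that the loss of depth efficiency is not confined to bounded width.

\subsection{Inner Product}

Let $x_i\in\{0,1\}$ and $\bh_i=(1,x_i)$. Let the next layer compute $1-2x_{2i-1}x_{2i}$, let the higher layers multiply these signs, and let the two scores be the product and its negative. This HT network has width $2$. By Lemma~\ref{cancel}, all its inputs are $K$-stable for an absolute constant $K$.

Suppose that a shallow network errs on less than a fraction $4^{-k}$ of the inputs, where $k\le N/2$. Then all but $k$ pairs of variables can be fixed so that no error remains. Arrange the remaining values of its $F_1-F_2$ in a matrix, with odd variables indexing rows and even variables indexing columns. This matrix has rank at most $Z$ and the signs of a Hadamard matrix of order $2^k$. By Forster's theorem \cite{forster}, every such matrix has rank at least $2^{k/2}$. Hence exponentially small error requires exponential width.

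\subsection{Gaussian TT Network}

For patches $x_i\in[M]$, a TT network with two classes outputs the sign of
\[
\ba^\top\bA_N(x_N)\cdots\bA_1(x_1)\,\bb ,
\]
where $\ba,\bb$ are fixed Euclidean unit vectors and the $\bA_i(x)$ are $r\times r$ matrices. Generically its CP rank is at least $\min\{r,M\}^{N/2}$ for even $N$ \cite{kno}.

\begin{theorem}\label{tt}
Let $r,M,N\ge2$, let all entries of the $\bA_i(x)$ be independent standard Gaussians, and let $\cD$ be any fixed distribution on $[M]^N$. With probability $1-O(1/N)$ over the weights, there is a shallow network with the one-hot representation and
\[
\log Z=O\bigl(\sqrt{rN}\,\log(rN)\log(MN)\bigr)
\]
that gives the same label with probability at least $1-1/N$ under $\cD$. The implied constants are absolute.
\end{theorem}

\section{Conclusion}

Stable HT networks of bounded width, including random ones, have no exponential advantage over shallow networks in classification accuracy. Tucker networks with random cores do have one.

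The result does not make shallow networks practical. The constant $c$ is very small, the width is still superpolynomial, and we do not bound the size of the weights. We leave open whether stability can be removed from Theorem~\ref{main} for HT networks, and whether the theorem extends to width polynomial in $N$.

\appendix

\section{Proofs}

\subsection{Proof of Theorem 1}

We prove five lemmas and then the theorem. A real function on a finite product set has \emph{degree at most $d$} if it is a sum of functions that each depend on at most $d$ coordinates. The degree of a product is at most the sum of the degrees. The first lemma is a simple form of the construction in \cite{aw15}.

\begin{lemma}\label{onesum}
There is a random set $\Omega\subseteq(\{0,1\}^b)^m$ that contains any given point with probability at least $1-2b\exp(-2m^{1/4})$, and on which every function of $\bb_1+\dots+\bb_m\in\mathbb{Z}^b$ agrees with a function of degree at most $(2b+1)\lceil m^{3/4}\rceil$ in $\bb_1,\dots,\bb_m$.
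\end{lemma}

\begin{proof}
Put $a=\lceil m^{3/4}\rceil$ and sample $a$ indices uniformly with replacement. Let $\Omega$ consist of the points at which the sum is within distance $a$ of $m$ times the sample mean. By Hoeffding's inequality, a given point is excluded with probability at most $2b\exp(-2a^3/m^2)$.

Fix the values of the sampled vectors. On $\Omega$ the sum then lies in a box with at most $2a+1$ integers on each side. On this box, any function agrees with a polynomial of total degree at most $2ab$. After expansion, each monomial involves at most $2ab$ of the vectors. Multiply by the indicator of the fixed sample values, and sum over these values.
\end{proof}

For bounded $m$ the failure probability is a constant. The next lemma corrects such failures when many sums are needed at once.

\begin{lemma}\label{manysums}
Suppose that
\begin{equation}\label{sumcond}
(2b+1)\lceil m^{3/4}\rceil\le\epsilon m,\qquad 2b\exp(-2m^{1/4})\le\epsilon/2 .
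\end{equation}
Consider $G$ groups of $m$ vectors in $\{0,1\}^b$. There is a random set of configurations that contains any given one with probability at least $1-\exp(-\epsilon^2G/2)$, and on which every function of the $G$ group sums agrees with a function of degree at most $2\epsilon Gm$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{onesum} independently to the groups. Keep the configurations in which at most $\epsilon G$ groups lie outside their sets. Hoeffding's inequality gives the probability bound.

By linearity it suffices to treat a product $\prod_g\chi_g$, where $\chi_g$ is a function of the $g$-th sum. Let $P_g$ be the function that Lemma~\ref{onesum} provides for $\chi_g$. At a kept configuration at most $\epsilon G$ of the differences $\chi_g-P_g$ are nonzero. Therefore
\[
\prod_g\chi_g=\sum_{|I|\le\epsilon G}\ \prod_{g\in I}(\chi_g-P_g)\prod_{g\notin I}P_g
\]
there. Each term has degree at most $\epsilon Gm+G\epsilon m$.
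\end{proof}

\textbf{Parameters.} For $j\ge0$ put
\[
p_j=(3/2)^jp_0,\qquad \delta_j=2^{-p_j},\qquad \lambda_j=2^{\sqrt{p_j}},\qquad l_j=\lceil10\log_2p_j\rceil,\qquad m_j=2^{l_j}.
\]
Choose an integer $p_0\ge9$, depending only on $r$ and $K$, so large that
\begin{equation}\label{params}
\lambda_j^{2l_j}+m_j\le\delta_j^{-1/2}\ \text{ for all }j,\qquad
\sum_{j\ge0}\frac2{p_j}\le\frac14,\qquad
K\sum_{j\ge0}\frac{2l_j}{\sqrt{p_j}}\le\frac1{768},
\end{equation}
and that (\ref{sumcond}) holds for all $j$ with $m=m_j$, $b=r\lceil3p_j\rceil$ and $\epsilon=1/p_j$. The last requirement can be met because $m_j^{1/4}\ge p_j^{5/2}$. The first inequality in (\ref{params}) implies
\begin{equation}\label{small}
\lambda_j^{l_j}\delta_j<1/\lambda_j .
\end{equation}
Define the constants $q=(2^{p_0+1}+1)^r$ and $\gamma=1/(4q)\le1/32$.

From now on $N=2^L$ is large in terms of $r$ and $K$. Let $T$ be the least integer with $\delta_T\le N^{-2K-1}$, and put $H=l_0+\dots+l_{T-1}$. Then $L\le p_{T-1}\le p_T=O(KL)$. Hence
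\[
T=O(\log L),\qquad H=O((\log L)^2),\qquad 2^H\ge L^{10}.
\]
Write $[\bz]_\delta$ for the result of rounding each coordinate of $\bz$ toward zero to a multiple of $\delta$. Let $\Gamma=\delta_T\mathbb{Z}^r\cap[-1,1]^r$, so that $|\Gamma|=N^{O(rK)}$.

\textbf{Evaluation of a block.} A \emph{block} consists of a node and its descendants down to a fixed depth of at least $2H$. Its $n$ lowest nodes form the set $U_0$ of \emph{inputs}, and they receive values $\bz=(\bz_u)_{u\in U_0}\in\Gamma^n$. Let $\bt_w$ be the value obtained at a node $w$ by applying the gates exactly to $\bz$. For $j\le T$, let $U_j$ be the set of nodes of the block at height $l_0+\dots+l_{j-1}$ above $U_0$. Thus $|U_j|\ge2^H$.

We define estimates $\be^j=(\be_u)_{u\in U_j}$ of increasing accuracy. For $u\in U_0$ put $\be_u=[\bz_u]_{\delta_0}$, which takes at most $q$ values. For $0\le j<T$, \emph{stage $j$} starts from $\bc_u=\be_u$ and $\bD_{u,u}=\mathbf{I}$ for $u\in U_j$. It then treats, from the bottom up, the nodes $w$ above $U_j$ up to and including $U_{j+1}$.
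\begin{itemize}
\item If $\Lambda(g_w,(\bc_{w0},\bc_{w1}))\le\lambda_j$, put $\bc_w=g_w(\bc_{w0},\bc_{w1})$. For $u\in U_j$ in the subtree of the child $wi$, put $\bD_{w,u}=\partial_ig_w(\bc_{w0},\bc_{w1})\,\bD_{wi,u}$, where $\partial_i$ is the derivative in the argument belonging to $wi$.
\item Otherwise call $w$ \emph{opened}, and put $\bc_w=\bt_w$ and $\bD_{w,u}=0$.
\end{itemize}
For $w\in U_{j+1}$ the new estimate is
\begin{equation}\label{newton}
\be_w=\bc_w+\sum_{u\in U_j\text{ below }w}\bigl[\bD_{w,u}(\bt_u-\be_u)\bigr]_{\delta_j^2}.
\end{equation}
The \emph{output} of the block is obtained by applying the gates above $U_T$ exactly to $\be^T$ and rounding the result to $\Gamma$. An input is \emph{exposed} if it lies below an opened node. Let $E(\bz)$ be the set of exposed inputs. Everything defined at a node depends only on the inputs below it.

\begin{lemma}\label{accuracy}
For every $\bz$, every $j\le T$ and every $u\in U_j$, we have $\|\be_u-\bt_u\|\le\delta_j$. Moreover, $\|\bc_w-\bt_w\|<1/\lambda_j$ throughout stage $j$.
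\end{lemma}

\begin{proof}
The first claim is clear for $j=0$. Assume it for $j$, and write $\lambda=\lambda_j$ and $\delta=\delta_j$. We show that a node $w$ at height $a\le l_j$ above $U_j$ satisfies
\begin{equation}\label{taylor}
\|\bt_w-\bc_w\|\le\lambda^a\delta,\qquad \|\bD_{w,u}\|\le\lambda^a,\qquad
\Bigl\|\bt_w-\bc_w-\sum_u\bD_{w,u}(\bt_u-\be_u)\Bigr\|\le\lambda^{2a}\delta^2 .
\end{equation}
This is immediate if $a=0$ or if $w$ is opened. Otherwise, by induction and (\ref{small}), the point $(\bt_{w0},\bt_{w1})$ is within $\lambda^{a-1}\delta<1/\lambda$ of $(\bc_{w0},\bc_{w1})$. On the segment between them we have $\|g_w'\|\le\lambda$ and $\|g_w''\|\le\lambda^2$. The first two bounds follow. By Taylor's formula, the third quantity is at most
\[
\tfrac12\lambda^2(\lambda^{a-1}\delta)^2+\lambda\cdot\lambda^{2a-2}\delta^2\le\lambda^{2a}\delta^2 .
\]
This proves (\ref{taylor}), and (\ref{small}) gives the second claim. The sum in (\ref{newton}) has $m_j$ terms. So for $w\in U_{j+1}$, (\ref{params}) yields
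\[
\|\be_w-\bt_w\|\le(\lambda^{2l_j}+m_j)\delta^2\le\delta^{3/2}=\delta_{j+1}.\qedhere
\]
\end{proof}

The next lemma is the core of the proof. Its saving $\gamma$ does not depend on the size of $\Gamma$.

\begin{lemma}\label{block}
For each block there is a random set $\Omega\subseteq\Gamma^n$ that contains any given point with probability at least $1-N^{-2}$ and has the following property. On $\{\bz\in\Omega:|E(\bz)|\le n/4\}$, every function of the output agrees with a function of degree at most $(1-\gamma)n$ in the inputs.
\end{lemma}

\begin{proof}
By (\ref{taylor}) and (\ref{small}), the summand of $u$ in (\ref{newton}) is $\delta_j^2$ times an integer vector of norm at most $2^{2p_j}$. Add $\lfloor2^{2p_j}\rfloor$ to each coordinate of this vector, and let $\bb_u$ list the $r\lceil3p_j\rceil$ binary digits of the result. Group the nodes $u\in U_j$ by their ancestors in $U_{j+1}$. The group sums of the $\bb_u$ determine the sums in (\ref{newton}).

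Let $\Omega$ be the set of $\bz$ that meet two requirements.
\begin{itemize}
\item For each $j<T$, the configuration $(\bb_u)_{u\in U_j}$ lies in the random set of Lemma~\ref{manysums} with $\epsilon=1/p_j$.
\item The one-hot encodings in $\{0,1\}^q$ of the $\be_u$, $u\in U_0$, lie in the random set of Lemma~\ref{onesum} with $m=n$.
\end{itemize}
A given $\bz$ is excluded with probability at most
\[
T\exp\bigl(-2^H/(2p_T^2)\bigr)+2q\exp(-2n^{1/4})\le N^{-2}.
\]

Let $\Phi$ be a function of the output, and hence of $\be^T$. For each $j<T$ fix a set $O_j$ of nodes treated in stage $j$, such that the set $I$ of inputs below $\bigcup_jO_j$ has $|I|\le n/4$. Let $\chi_j$ be the indicator that the nodes opened in stage $j$ are exactly those of $O_j$. Where $|E(\bz)|\le n/4$, the function $\Phi$ is the sum of $\Phi\chi_0\cdots\chi_{T-1}$ over all such choices. So it suffices to treat one of these products.

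We claim that on $\Omega$ the function $\Phi\chi_j\cdots\chi_{T-1}$ is a sum of terms $\Psi(\be^j,\bz_S)$, where $\bz_S=(\bz_u)_{u\in S}$ and each term has a fixed set $S$ with
\[
I\subseteq S,\qquad |S|\le|I|+n\sum_{i=j}^{T-1}\frac2{p_i}.
\]
This is trivial for $j=T$. Assume it for $j+1$, and consider $\chi_j\Psi(\be^{j+1},\bz_S)$.

Knowing only $\be^j$ and $\bz_I$, we can simulate stage $j$ with exactly the nodes of $O_j$ opened. We have $\chi_j=1$ if and only if all tests of condition numbers in this simulation come out in accordance with $O_j$. Thus $\chi_j$ is a function of $(\be^j,\bz_I)$. Where $\chi_j=1$, so are all the $\bc_w$ and $\bD_{w,u}$.

Now fix a value of $(\be^j,\bz_S)$ for which $\chi_j=1$. Then $\be^{j+1}$ is a function of the group sums, and each $\bb_u$ is a function of the $n/|U_j|$ inputs below $u$. By Lemma~\ref{manysums}, $\Psi$ agrees on this part of $\Omega$ with a sum of functions of at most $2n/p_j$ inputs each. Multiply by the indicator of the fixed value and sum over the values. The claim for $j$ follows.

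Taking $j=0$ leaves terms $\Psi(\be^0,\bz_S)$ with $|S|\le n/2$. Write such a term as
\[
\sum_\xi\mathbf{1}[\be^0=\xi]\,\Psi(\xi,\bz_S).
\]
For each $\xi$, the pigeonhole principle gives a set $R\subseteq U_0\setminus S$ with $|R|\ge n/(2q)$ on which $\xi$ is constant. Then
\[
\mathbf{1}[\be^0=\xi]=\mathbf{1}[\be_u=\xi_u\text{ for all }u\notin R]\cdot
\mathbf{1}[\be^0\text{ and }\xi\text{ have the same histogram}].
\]
The first factor and $\Psi(\xi,\bz_S)$ do not involve the inputs in $R$. By Lemma~\ref{onesum}, the second factor agrees on $\Omega$ with a function of degree at most $(2q+1)\lceil n^{3/4}\rceil\le n/(4q)$. The total degree is at most $n-n/(2q)+n/(4q)=(1-\gamma)n$.
\end{proof}

The blocks with many exposed inputs vary with $X$. To compose blocks we therefore need a degree bound that varies from point to point. Let $\mathcal{X}\subseteq\Gamma^N$ and $\Delta:\mathcal{X}\to[0,\infty)$. Denote by $\cP(\Delta)$ the set of functions on $\mathcal{X}$ which, for every real $d\ge0$, agree on $\{\Delta\le d\}$ with some function of degree at most $d$. This is a linear space, and it grows when $\Delta$ grows.

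\begin{lemma}\label{calculus}
Let $\Phi_0\in\cP(\Delta_0)$ and $\Phi_1\in\cP(\Delta_1)$.
\begin{itemize}
\item[(a)] $\Phi_0\Phi_1\in\cP(\Delta_0+\Delta_1)$.
\item[(b)] Let $\psi\in\cP(\Delta')$ take values in $\{0,1\}$, and let $0<\eta<1$. Then
\[
\psi\Phi_1+(1-\psi)\Phi_0\in\cP\Bigl(\max\Bigl\{\frac{\Delta'}{\eta},\ \frac{\psi\Delta_1+(1-\psi)\Delta_0}{1-\eta}\Bigr\}\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $a_1<a_2<\cdots$ be the values of $\Delta_0$. Choose $P_i$ of degree at most $a_i$ that agrees with $\Phi_0$ on $\{\Delta_0\le a_i\}$. Put $Q_i=P_i-P_{i-1}$, with $P_0=0$. At any point of $\mathcal{X}$, the $Q_i$ with $a_i>\Delta_0$ vanish, and the others add up to $\Phi_0$. Define $a'_j$ and $Q'_j$ from $\Phi_1$ in the same way. Then $\sum_{a_i+a'_j\le d}Q_iQ'_j$ has degree at most $d$ and equals $\Phi_0\Phi_1$ on $\{\Delta_0+\Delta_1\le d\}$.

(b) Given $d$, replace $\psi$ by its representative of degree at most $\eta d$, and $\Phi_0,\Phi_1$ by their representatives of degree at most $(1-\eta)d$. Where the maximum is at most $d$, the representatives of $\psi$ and of the selected function are correct. The other representative is multiplied by zero.
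\end{proof}

\textbf{Proof of Theorem 1}
\begin{proof}
\emph{Step 1: cutting the tree into blocks.} Put $k=\lfloor L/(3H)\rfloor\ge L/(6H)$. Choose $\tau_0,\dots,\tau_{k-1}$ independently and uniformly from $\{0,\dots,H-1\}$. Put $L_i=3Hi+\tau_i$ for $i<k$, and $L_k=L$. Since $L_{i+1}-L_i\ge2H$, the part of the tree between these two heights is a disjoint union of blocks.

Round the leaf states to $\Gamma$, apply the gates exactly up to height $L_0$, and round to $\Gamma$ again. Then evaluate the blocks from the bottom up, using the outputs of one level as the inputs of the next. For fixed $\tau$, everything is a function of the rounded leaf states, which form a point of $\Gamma^N$.

Let $\bz_w$ be the value computed at $w$. Inside a block, this means $\bz_w=\bt_w$ below $U_T$ and $\bz_w=\be_w$ on $U_T$. By Lemma~\ref{accuracy}, $\|\bz_w-g_w(\bz_{w0},\bz_{w1})\|\le\delta_T$ at every gate.

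Fix a $K$-stable input $X$. Let $\Pi_w\le N^K$ be the largest product of the $\Lambda_v(X)$ along a path from a leaf to $w$. We claim that $\|\bz_w-\bs_w\|\le(a+1)\Pi_w\delta_T$ at height $a$. This holds at the leaves. Inductively, the errors at the children of $w$ are at most $a\Pi_w\delta_T/\Lambda_w<1/\Lambda_w$, so $g_w$ enlarges them by a factor of at most $\Lambda_w$. The claim follows, and hence
\begin{equation}\label{close}
\|\bz_w-\bs_w\|\le(L+1)N^{-K-1}\le N^{-K}/4\qquad\text{for all }w .
\end{equation}
By condition (ii), $\bz_{\mathrm{root}}$ has the same label as $\bs_{\mathrm{root}}$.

\emph{Step 2: a path is rarely exposed.} Suppose that $w$ is opened in stage $j$ on the input $X$. By Lemma~\ref{accuracy} and (\ref{close}), the point $(\bc_{w0},\bc_{w1})$ is within $1/\lambda_j+N^{-K}/4$ of $(\bs_{w0},\bs_{w1})$. Since $\Lambda_w\le N^K$, (\ref{lip}) gives
\[
\frac1{\Lambda_w}\le\frac2{\lambda_j}+\frac1{4\Lambda_w}.
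\]
As $\lambda_j\ge8$, we get $\Lambda_w\ge3\lambda_j/8\ge\sqrt{\lambda_j}$, that is, $\log_2\Lambda_w\ge\sqrt{p_j}/2$.

Fix a leaf $o$. Let $\mu_a\ge0$ be $\log_2\Lambda_w(X)$ for its ancestor $w$ at height $a\ge1$. Then $\sum_a\mu_a\le KL$. Let $\nu_o$ be the number of $i<k$ for which the ancestor of $o$ at height $L_i$ is an exposed input.

Let $B_i$ be the event that, for some $j$, one of the $l_j$ heights $a$ treated in stage $j$ above $L_i$ has $\mu_a\ge\sqrt{p_j}/2$. Exposure at height $L_i$ implies $B_i$, and $B_i$ depends only on $\tau_i$. Each of these heights is uniform on $H$ integers in the interval $(3Hi,3Hi+2H)$. The intervals are disjoint, so Markov's inequality and (\ref{params}) give
\[
\sum_{i<k}\Pr[B_i]\le\frac{KL}{H}\sum_j\frac{2l_j}{\sqrt{p_j}}\le\frac{k}{128}.
\]
Put $\omega=1+32\gamma\le2$. The $B_i$ are independent, and therefore
\begin{equation}\label{moment}
\E\,\omega^{\nu_o}\le\prod_{i<k}\bigl(1+32\gamma\Pr[B_i]\bigr)\le e^{\gamma k/4}.
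\end{equation}

\emph{Step 3: the degree.} Given $\tau$, choose for each block the set $\Omega$ of Lemma~\ref{block}. Also sample $L^2$ nodes of its level $U_T$ uniformly with replacement. Estimate $|E(\bz)|/n$ by the average fraction of exposed inputs below the sampled nodes. Let $\psi(\bz)=1$ if the estimate is at most $1/8$, and $\psi(\bz)=0$ otherwise. The function $\psi$ depends on at most $L^22^{-H}n\le\gamma^2n/64$ inputs. By Hoeffding's inequality, for any given $\bz$ the estimate is correct to within $1/16$ with probability at least $1-N^{-2}$.

Let $\mathcal{X}\subseteq\Gamma^N$ be the set of points at which every block receives values in its set $\Omega$ and has an estimate correct to within $1/16$. The values received by the blocks depend on $\tau$ but not on these later choices, and there are fewer than $N$ blocks. So any given point belongs to $\mathcal{X}$ with probability at least $1-2/N$.

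For a node $u$ at height $L_0$ put $\Delta_u=2^{L_0}$. For a block with top node $v$ define the following functions on $\Gamma^N$:
\[
W=\Bigl(n\sum_{u\in U_0}\omega_u\Delta_u^2\Bigr)^{1/2},\qquad \Delta_v=(1-\gamma/4)\,W,
\]
where $\omega_u=\omega$ if $u$ is exposed and $\omega_u=1$ otherwise. We claim that on $\mathcal{X}$ every function $\Phi$ of $\bz_v$ lies in $\cP(\Delta_v)$.

This is clear at height $L_0$. Assume it for the inputs of a block. By Lemma~\ref{calculus}(a) and linearity, every function of $\bz_S$ lies in $\cP(\sum_{u\in S}\Delta_u)$. By the Cauchy--Schwarz inequality,
\[
\sum_{u\in S}\Delta_u\le\Bigl(\frac1n\sum_{u\in S}\frac1{\omega_u}\Bigr)^{1/2}W .
\]
We use this bound three times.
\begin{itemize}
\item The test $\psi$ lies in $\cP(\gamma W/8)$.
\item Where $\psi=1$ we have $|E|\le n/4$. There $\Phi$ equals the function $\Phi_1$ given by Lemma~\ref{block}, and $\Phi_1\in\cP(\sqrt{1-\gamma}\,W)$.
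\item The function $\Phi_0=\Phi$ lies in $\cP(\sum_u\Delta_u)$. Where $\psi=0$ we have $|E|\ge n/16$. Since $1-1/\omega\ge16\gamma$, this gives $\sum_u\Delta_u\le\sqrt{1-\gamma}\,W$ there.
\end{itemize}
Apply Lemma~\ref{calculus}(b) with $\eta=\gamma/4$. Both $1/2$ and $\sqrt{1-\gamma}/(1-\gamma/4)$ are at most $1-\gamma/4$, so the claim follows.

Unfolding the recursion gives
\[
\Delta_{\mathrm{root}}^2=(1-\gamma/4)^{2k}\,N\sum_{\text{leaves }o}\omega^{\nu_o}.
\]
At a $K$-stable input, (\ref{moment}) yields $\E\Delta_{\mathrm{root}}^2\le N^2e^{-\gamma k/4}$. Put $d=20Ne^{-\gamma k/8}$. Then $\Delta_{\mathrm{root}}\le d$ with probability at least $1-1/400$.

Apply the claim to the indicator that $\bz_{\mathrm{root}}$ has label $y$, for each $y$. We obtain random functions $P_1,\dots,P_Y$ on $\Gamma^N$ of degree at most $d$. At any given $K$-stable input, with probability at least $1-1/400-2/N\ge0.99$, they form the indicator vector of the label of the tree network.

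\emph{Step 4: the shallow network.} Since $k=\Omega(\log N/(\log\log N)^2)$, we can choose $c$ so that $d\le20N^{1-3\theta}$. Take $R$ independent copies of $(P_1,\dots,P_Y)$, where $R$ is odd and $N^\theta\le R\le N^\theta+2$. For each $y$, substitute the copies of $P_y$ into the multilinear polynomial of the majority function on $\{0,1\}^R$, and call the result $F_y$.

If more than half the arguments of this polynomial are set to the same bit, it becomes identically that bit, whatever real values the other arguments take. So at a given $K$-stable input, $(F_1,\dots,F_Y)$ fails to be the indicator vector of the label with probability at most $2^R100^{-R/2}\le\exp(-N^\theta)$. Average over $X\sim\cD$, and fix a choice of the randomness that does at least as well as the average.

As representation functions take the constant $1$ and the indicators $\mathbf{1}[\,[\varphi_i(\bx)]_{\delta_T}=\bz\,]$ for $i\in[N]$ and $\bz\in\Gamma$. Each $F_y$ has degree at most $Rd$. It is therefore a linear combination of products of at most $Rd$ such indicators on distinct patches, which is the form (\ref{shallow}). The number of these products is at most
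\[
(N|\Gamma|+1)^{Rd}=\exp\bigl(O(N^{1-2\theta}\log N)\bigr)\le\exp(N^{1-\theta}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 2}

For an HT network, the condition number of a gate is controlled by the cancellation that occurs in it.

\begin{lemma}\label{cancel}
Let $v$ be an inner node of an HT network with at most $r$ channels per node, and let $\bh_v\ne0$. Then $\Lambda_v(X)\le C_r\kappa_v$, where $C_r$ depends only on $r$ and
\[
\kappa_v=\frac{\|\bA_v\|\,\|\bh_{v0}\|\,\|\bh_{v1}\|}{\|\bh_v\|}\ge1 .
\]
\end{lemma}

\begin{proof}
All constants here depend only on $r$. Scaling $\bA_v$ does not change the gate, so let $\|\bA_v\|=1$. The gate is the bilinear map $Q(\ba,\bb)=\bA_v(\ba\odot\bb)$ followed by normalization. Within distance $1$ of $(\bs_{v0},\bs_{v1})$, the first two derivatives of $Q$ are $O(1)$. At that point $\|Q\|_2=\Omega(1/\kappa_v)$, so the same lower bound holds on a ball of radius $\Omega(1/\kappa_v)$. The first two derivatives of $\bz\mapsto\bz/\|\bz\|_2$ are $O(\|\bz\|_2^{-1})$ and $O(\|\bz\|_2^{-2})$. By the chain rule, $\|g_v'\|=O(\kappa_v)$ and $\|g_v''\|=O(\kappa_v^2)$ on the ball.
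\end{proof}

\textbf{Proof of Theorem 2}
\begin{proof}
Constants now depend on $r$ and $\rho$. Fix $X$ with all $f(\bx_i)\ne0$. Let $\bu_v$ be the vector to which $\bA_v$ is applied in (\ref{ht}). Condition on the layers below $v$. If $\bu_v\neq0$, then $\bu_v/\|\bu_v\|$ has a coordinate $\pm1$, so $(\bh_v)_1/\|\bu_v\|$ has density at most $\rho$. By induction, all $(\bh_v)_1$ and all $\bu_v$ are almost surely nonzero. Put
\[
\zeta_v=\frac{\|\bA_v\|\,\|\bu_v\|}{|(\bh_v)_1|}\ge\frac{\|\bh_v\|}{|(\bh_v)_1|}\ge1 .
\]
A variable $V$ of density at most $\rho$ has $\E|V|^{-1/2}\le1+2\rho$. Also $\E\|\bA_v\|\le r^2\rho$. By the Cauchy--Schwarz inequality, $\E[\zeta_v^{1/4}\mid\text{lower layers}]\le C$ for a constant $C$.

At an inner node $\|\bu_v\|\ge|(\bh_{v0})_1(\bh_{v1})_1|$, which gives $\kappa_v\le\zeta_v\zeta_{v0}\zeta_{v1}$. In the product of these bounds along a path, each layer contributes at most three factors $\zeta$. Apply H\"older's inequality within each layer, conditionally on the lower ones. With Lemma~\ref{cancel} we get
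\[
\E\prod_{v\in\text{path}}\Lambda_v^{1/12}\le C_r^{L/12}C^{L+1}=N^{O(1)}.
\]
No independence between matrices of one layer has been used. By Markov's inequality and a union bound over the $N$ paths, condition (i) fails with probability at most $N^{O(1)-K/12}$.

At the root, $\|\bh_{\mathrm{root}}\|_2\le\sqrt r\,\|\bA_{\mathrm{root}}\|\,\|\bu_{\mathrm{root}}\|$. For $y\ne y'$, the variable $(F_y-F_{y'})/\|\bu_{\mathrm{root}}\|$ has density at most $\rho$. If (ii) fails, then either $\|\bA_{\mathrm{root}}\|>N^{K/2}$ or one of these variables has absolute value at most $\sqrt r\,N^{-K/2}$. This has probability $O(N^{-K/2})$.

Hence, for a large constant $K$, each such $X$ is $K$-stable with probability at least $1-N^{-2}$. By Markov's inequality, with probability at least $1-1/N$ over the weights, the unstable inputs have $\cD$-measure at most $1/N$. Theorem~\ref{main} completes the proof, because $\exp(-N^\theta)\le1/N$ for large $N$.
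\end{proof}

\subsection{Proof of Theorem 3}

We use Warren's bound \cite{warren} in the form given in \cite{gj}. For $n\ge P$, a list of $n$ real polynomials of degree at most $N$ in $P$ variables has at most $(8eNn/P)^P$ sign vectors in $\{-,0,+\}^n$.

\begin{proof}
Put $n=J^N$. The labels of the Tucker network on the $n$ inputs are the signs of the entries of $\mathcal{G}^1-\mathcal{G}^2$, so they are independent and uniform. Let $Z=\lfloor\beta J^{N-1}/(N\ln N)\rfloor$. We may assume $Z\ge1$.

For any representation layer, the values of $F_1-F_2$ in a shallow network of width at most $Z$ have the form $\sum_{z\le Z}\prod_ia^{z,i}_{j_i}$. These are $n$ polynomials of degree $N$ in $P=ZNJ\le\beta n/\ln N$ variables. The logarithm of the number of sign vectors is therefore at most
\[
\frac{\beta n}{\ln N}\,\ln\frac{8eN\ln N}{\beta}\le\frac n{10000},
\]
if $\beta$ is a small enough absolute constant. By Hoeffding's inequality, a fixed sign vector agrees with at least $0.51n$ labels with probability at most $e^{-n/5000}$. A union bound finishes the proof.
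\end{proof}

\subsection{Proof of Theorem 4}

We use the following theorem of Alman and Williams \cite{aw15}. For every symmetric Boolean function of $n$ bits and every $\epsilon\in(0,1/3)$, there is a random real polynomial of degree $O(\sqrt{n\log(1/\epsilon)})$ that is correct at any given point with probability at least $1-\epsilon$. We also need a quantitative form of a classical computation \cite{newman}.

\begin{lemma}\label{forget}
The two largest singular values of a product $\bB$ of $l$ independent standard Gaussian $r\times r$ matrices satisfy $\E(\sigma_2/\sigma_1)^{1/2}\le r^2e^{-l/(8r)}$.
\end{lemma}

\begin{proof}
Let $\bb_1,\dots,\bb_r$ be the columns of $\bB$. Since $\sigma_1\sigma_2$ is the spectral norm of $\wedge^2\bB$,
\[
\frac{\sigma_2}{\sigma_1}\le\sum_{i<j}\frac{\|\bb_i\wedge\bb_j\|_2}{\|\bb_i\|_2^2}.
\]
Apply the Gram--Schmidt process after each factor. By rotation invariance, each summand is distributed as a product of $l$ independent ratios $\chi_{r-1}/\chi_r$ of independent chi variables. In terms of the gamma function,
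\[
\E\Bigl(\frac{\chi_{r-1}}{\chi_r}\Bigr)^{1/2}=\frac{\Gamma(r/2-1/4)^2}{\Gamma(r/2-1/2)\,\Gamma(r/2)}\le e^{-1/(8r)},
\]
because $(\ln\Gamma)''(x)\ge1/x$. The lemma follows by subadditivity of the square root.
\end{proof}

\textbf{Proof of Theorem 4}
\begin{proof}
A function of degree $d$ on $[M]^N$ is computed by a shallow network of width at most $(NM+1)^d$. So it suffices to reach degree $O(\sqrt{rN}\log(rN))$. Put $\tau=(rN)^{-3}$ and $l=\lceil Cr\ln(rN)\rceil$ with a large absolute constant $C$. If $l>N$, degree $N$ is enough. Otherwise split $[N]$ into $n\le N/l$ intervals with lengths in $[l,2l)$.

Fix $X$. Let $\bB_1,\dots,\bB_n$ be the matrix products over the intervals. Let $\bu_j$ and $\bv_j$ be leading left and right singular vectors of $\bB_j$, chosen by a fixed rule. Put $\bu_0=\bb$ and $\bv_{n+1}=\ba$. Up to sign, each $\langle\bv_j,\bu_{j-1}\rangle$ is distributed as a coordinate of a uniform unit vector. Its absolute value is thus below $2\tau$ with probability $O(\sqrt r\,\tau)$. Together with Lemma~\ref{forget}, this shows that with probability $1-O(N^{-2})$,
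\[
|\langle\bv_j,\bu_{j-1}\rangle|\ge2\tau\quad(j\le n+1),\qquad
\sigma_2(\bB_j)/\sigma_1(\bB_j)\le\tau^2/2\quad(j\le n).
\]

Assume these bounds. Let $\varepsilon_j=\prod_{i\le j}\operatorname{sign}\langle\bv_i,\bu_{i-1}\rangle$, and let $\bz_j$ be the unit vector in the direction of $\bB_j\cdots\bB_1\bb$. We claim that $\|\bz_j-\varepsilon_j\bu_j\|_2\le\tau$. This holds for $j=0$. If it holds for $j-1$, then $\alpha=\langle\bv_j,\bz_{j-1}\rangle$ has sign $\varepsilon_j$ and $|\alpha|\ge\tau$. The vector $\bB_j\bz_{j-1}/\sigma_1(\bB_j)$ is within $\tau^2/2$ of $\alpha\bu_j$, and normalizing gives the claim for $j$. In the same way, $\langle\ba,\bz_n\rangle$ has sign $\varepsilon_{n+1}$.

The label is thus the parity of $n+1$ signs, each of which depends on at most $4l$ patches. Substitute them into the polynomial of \cite{aw15} with $\epsilon=N^{-2}$. The degree is
\[
O\bigl(l\sqrt{(N/l)\log N}\bigr)=O\bigl(\sqrt{rN}\log(rN)\bigr).
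\]
For each $X$, the result is wrong with probability $O(N^{-2})$ over the weights and the polynomial. Average over $\cD$, apply Markov's inequality to the weights, and fix the polynomial.
\end{proof}

\end{document}
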